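# On the validity of randomized $p$-values under composite null hypotheses: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoang and Dickhaus introduced randomized $p$-values that reduce the bias of the Schweder–Spjøtvoll estimator under composite null hypotheses. Their main theorem characterizes the validity of these $p$-values and relates it to the hazard rate and likelihood ratio orders. We give a short, self-contained proof of this theorem, including its version for random thresholds. We write the survival function of the test statistic as a function of the $p$-value, instead of inverting and differentiating the null distribution function. One inequality then yields both validity and the hazard rate order, and the likelihood ratio can be written down explicitly. No assumption on the smoothness or the supports of the densities is needed. The proof also covers ties between the $p$-value and the threshold, where the original criterion needs a small correction. The accompanying stochastic ordering theorem follows by comparing two chords.

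**Keywords:** Composite null hypotheses · Hazard rate order · Likelihood ratio order · Multiple testing · Validity

## 1 Introduction

For a composite null hypothesis, the $p$-value is normally computed at a least favorable parameter configuration (LFC). At other null parameters it can be very conservative. In a multiple test problem, this inflates the estimator of Schweder and Spjøtvoll (1982) for the proportion of true null hypotheses, which counts the $p$-values above a fixed level.

Dickhaus (2013) and Hoang and Dickhaus (2019) addressed this problem by randomization. Hoang and Dickhaus (2020) then studied the family

$$
p^{rand}(c)=\begin{cases}p/c, & p<c,\\ U, & p\ge c,\end{cases}\qquad c\in[0,1], \tag{1}
$$

where $p$ is the LFC-based $p$-value and $U$ is an independent $\mathrm{Uni}[0,1]$ variable. The estimator keeps a non-negative bias as long as these $p$-values are valid. Theorem 1 of that paper gives a criterion for validity and two sufficient conditions on the cumulative distribution function (cdf) $G$ of $p$. It also identifies the two conditions with the hazard rate order and the likelihood ratio order of the test statistic. Their Theorem 2 orders the family (1) stochastically.

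The same conditions occur in work on conditional $p$-values by Zhao et al. (2019) and Ellis et al. (2020), and they go back to the uniform conditional stochastic order of Whitt (1980). In particular, Zhao et al. (2019) note that convexity of $G$ gives $G(tw)\le tG(w)$. The description of stochastic orders by the shape of a single curve was developed by Lehmann and Rojo (1992).

The delicate part of the theorem is the equivalence between convexity and the likelihood ratio order. Hoang and Dickhaus (2020), like Zhao et al. (2019), compose one cdf with the inverse of another and differentiate. This calculation requires regularity that the model does not provide. Westling et al. (2019, Theorem 1) prove the equivalence when the likelihood ratio exists and is continuous, and they express this ratio as a slope of the curve. Dümbgen and Mösching (2023, Theorem 1 and Corollary 7) treat arbitrary distributions by means of a constructive Radon–Nikodym theorem.

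Our proof needs neither the derivative of an inverse nor such a construction. Let $S$ and $S_0$ be the survival functions of the test statistic under the true parameter and under the LFC. Away from jumps of $G$ we have $S=G\circ S_0$. Dividing by $S_0$ gives the hazard rate condition. If $G$ is convex with slope $g$, the same relation exhibits $g\circ S_0$ as a monotone likelihood ratio. Jumps are handled by reading the relation as two inequalities. We retain the first step of Hoang and Dickhaus (2020), which is to compute the cdf of (1). We also use the standard device of integrating a cross-product inequality, as in Dümbgen and Mösching (2023). No result of these papers is assumed.

Section 2 fixes the model. Section 3 states the two theorems and explains the idea of the proof, and Section 4 compares it with the earlier arguments. The complete proofs are in the appendix.

## 2 Model Setup

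We work in the model of Hoang and Dickhaus (2020). All statements concern one marginal test problem at a time, so we omit its index. The data $X$ have distribution $\mathbb P_\vartheta$, $\vartheta\in\Theta$, and $\Theta_0\subseteq\Theta$ is the set on which the null hypothesis is true. The real-valued test statistic $T=T(X)$ has a Lebesgue density under every $\vartheta$. The rejection regions $\Gamma(\alpha)$, $\alpha\in(0,1)$, satisfy the following assumptions.

- **(A1)** $\Gamma(\alpha)$ increases with $\alpha$.
- **(A2)** $\sup_{\vartheta\in\Theta_0}\mathbb P_\vartheta(T\in\Gamma(\alpha))=\alpha$ for every $\alpha$.
- **(A3)** The parameters attaining this supremum, called LFCs, are the same for all $\alpha$.

The LFC-based $p$-value is $p=\inf\{\alpha:T\in\Gamma(\alpha)\}$, with $\inf\emptyset=1$. For a given $\vartheta$ we write

$$
G(u)=\mathbb P_\vartheta(p\le u),\qquad G(u-)=\mathbb P_\vartheta(p<u),\qquad S(z)=\mathbb P_\vartheta(T>z),
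$$

and $f$ denotes a density of $T$. Under an LFC $\vartheta_0$ we write $S_0$ and $f_0$.

A $p$-value is *valid* if, under every $\vartheta\in\Theta_0$ and for every $t\in[0,1]$, it is at most $t$ with probability at most $t$. By (A1), $p<\alpha$ implies $T\in\Gamma(\alpha)$. Applying (A2) and letting $\alpha\downarrow u$, we obtain for $\vartheta\in\Theta_0$ that

$$
G(u)\le u\quad(0\le u\le 1),\qquad\text{and in particular } G(0)=0. \tag{2}
$$

Let $T^{(\vartheta)}$ denote the distribution of $T$ under $\vartheta$. The hazard rate order $T^{(\vartheta)}\le_{\rm hr}T^{(\vartheta_0)}$ means that

$$
S(y)\,S_0(x)\le S(x)\,S_0(y)\qquad\text{for all }x<y. \tag{3}
$$

The likelihood ratio order $T^{(\vartheta)}\le_{\rm lr}T^{(\vartheta_0)}$ means that the densities can be chosen such that

$$
f(y)\,f_0(x)\le f(x)\,f_0(y)\qquad\text{for all }x<y. \tag{4}
$$

These are the usual requirements that $S_0/S$ and $f_0/f$ be non-decreasing, written so that zero denominators cause no difficulty. The usual stochastic order is denoted by $\le_{\rm st}$.

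Although $T$ has a density, $p$ may have atoms.

**Example 1 (A gap in the support).** Let $\Theta_0=\{\vartheta_0,\vartheta_1\}$. Under $\vartheta_0$, let $T$ be uniform on $[0,1]\cup[2,3]$. Under $\vartheta_1$, let $T$ fall into $[0,\frac12]$, $[1,2]$ and $[\frac52,3]$ with probabilities $\frac35$, $\frac15$ and $\frac15$, uniformly within each interval. Put $\Gamma(\alpha)=\{z:S_0(z)<\alpha\}$, so that $p=S_0(T)$.

Under $\vartheta_1$, the $p$-value has mass $\frac15$ spread uniformly on $[0,\frac14]$, an atom of mass $\frac15$ at $\frac12$, and mass $\frac35$ spread uniformly on $[\frac34,1]$. Thus $G(\alpha)<\alpha$ on $(0,1)$. Assumptions (A1)–(A3) hold, with $\vartheta_0$ as the only LFC.

## 3 The randomized $p$-values

### 3.1 Validity

Throughout, $U$ is $\mathrm{Uni}[0,1]$-distributed and independent of $X$, and $p^{rand}(c)$ is given by (1). Note that $p^{rand}(0)=U$.

**Theorem 1** (Hoang and Dickhaus 2020). *For a given $c\in[0,1]$, the $p$-value $p^{rand}(c)$ is valid if and only if* (C1) *holds. Each of* (C2) *and* (C3) *implies that it is valid for all $c\in[0,1]$.*

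- **(C1)** *For all $\vartheta\in\Theta_0$ and $t\in[0,1)$, we have $\mathbb P_\vartheta(p\le tc)\le t\,\mathbb P_\vartheta(p<c)$.*
- **(C2)** *For all $\vartheta\in\Theta_0$, the ratio $G(u)/u$ is non-decreasing on $(0,1]$.*
- **(C3)** *For all $\vartheta\in\Theta_0$, the cdf $G$ is convex on $[0,1]$.*

*If $p=S_0(T)$ for an LFC $\vartheta_0$, then* (C2) *is equivalent to* (C4), *and* (C3) *is equivalent to* (C5).

- **(C4)** *For all $\vartheta\in\Theta_0$, we have $T^{(\vartheta)}\le_{\rm hr}T^{(\vartheta_0)}$.*
- **(C5)** *For all $\vartheta\in\Theta_0$, we have $T^{(\vartheta)}\le_{\rm lr}T^{(\vartheta_0)}$.*

The appendix proves this theorem with a random threshold in place of $c$.

**Remark 1.**

(a) The idea is easiest to see when $f$ and $f_0$ are continuous and $f_0>0$. Then $\{T>z\}=\{p<S_0(z)\}$, so that $S=G\circ S_0$. Consequently,

$$
\frac{S(z)}{S_0(z)}=\frac{G(u)}{u}\qquad\text{and}\qquad\frac{f(z)}{f_0(z)}=G'(u)\qquad\text{at }u=S_0(z).
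$$

Since $u$ decreases through $(0,1)$ as $z$ increases, both equivalences can be read off from this line.

(b) The original criterion has $\mathbb P_\vartheta(p\le c)$ on the right-hand side of (C1), and its proof treats $\{p=c\}$ as a null event. Whenever this event is null, the two criteria are identical. In general the strict inequality is needed. In Example 1 with $c=\frac12$, we have $G(tc)\le tG(c)$ for all $t\in[0,1]$ under both null parameters, and yet

$$
\mathbb P_{\vartheta_1}\big(p^{rand}(\tfrac12)\le\tfrac12\big)=\tfrac15+\tfrac12\cdot\tfrac45=\tfrac35 .
$$

The assertions about (C2)–(C5) hold as originally stated, with or without atoms.

### 3.2 A comparison between different thresholds

**Theorem 2** (Hoang and Dickhaus 2020). *Fix $\vartheta\in\Theta$ and $0\le c\le\tilde c\le1$.*

1. *If $G$ is convex on $[0,1]$, and $G(0)=0$ or $c>0$, then $p^{rand}(c)\le_{\rm st}p^{rand}(\tilde c)$ under $\vartheta$.*
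2. *If $G$ is concave on $[0,1]$, then $p^{rand}(\tilde c)\le_{\rm st}p^{rand}(c)$ under $\vartheta$.*

This proof is also in the appendix.

**Remark 2.** The proviso in part 1 only excludes the tie $p=c=0$, and by (2) it is automatic under the null hypothesis. It is implicit in the original and cannot be dropped. If $p=0$ almost surely, then $G$ is constant on $[0,1]$, but $p^{rand}(0)=U$ and $p^{rand}(1)=0$.

## 4 Discussion

The opening computation in the original proof is already elementary, and we have changed it only to account for ties. The simplification lies in the remaining steps.

First, the single inequality (6) below gives both validity and the hazard rate order, each by substitution. Second, the inverse function theorem is no longer needed. One direction of the likelihood ratio equivalence is an integration, and the other is the formula $f=(g\circ S_0)f_0$. Third, Theorem 2 requires neither a density of $p$ nor a derivative with respect to the threshold.

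The same argument covers the whole model. The earlier calculation does not apply to cases such as Example 1, where the null quantile function jumps. It could be completed with the general theory of Dümbgen and Mösching (2023), whose Lemma 23 constructs a monotone density from ratios of interval probabilities and verifies it by approximation. Here that work is unnecessary, because $p$ is uniform under the LFC and the slope of $G$ already supplies the density. Beyond basic integration, we use only the probability integral transform and the elementary properties of convex functions of one variable.

## Appendix

### Randomized $p$-values with a random threshold

**Definition.** A *random threshold* is a $[0,1]$-valued random variable $R$ that is independent of $(X,U)$ and whose distribution does not depend on $\vartheta$. We define $p^{rand}(R)$ by putting $c=R$ in (1).

Theorems 1 and 2 are the cases of constant thresholds in the following results.

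**Theorem 1′.** *For a given random threshold $R$, the $p$-value $p^{rand}(R)$ is valid if and only if* (C0) *holds. Each of* (C1′), (C2) *and* (C3) *implies that it is valid for every $R$.*

- **(C0)** *For all $\vartheta\in\Theta_0$ and $t\in[0,1)$, we have $\mathbb P_\vartheta(p\le tR)\le t\,\mathbb P_\vartheta(p<R)$.*
- **(C1′)** *For all $\vartheta\in\Theta_0$ and $t,w\in[0,1]$, we have $G(tw)\le tG(w)$.*

*If $p=S_0(T)$ for an LFC $\vartheta_0$, then* (C2) $\Leftrightarrow$ (C4) *and* (C3) $\Leftrightarrow$ (C5).

*Proof.* Fix $\vartheta\in\Theta_0$ and $t\in[0,1)$. By (2) we have $p>0$ almost surely, and then $p\le tR$ forces $p<R$. Hence

$$
\mathbb P_\vartheta(p^{rand}(R)\le t)=\mathbb P_\vartheta(p\le tR)+t\,\big(1-\mathbb P_\vartheta(p<R)\big), \tag{5}
$$

so validity is equivalent to (C0).

Since $G(0)=0$, condition (C1′) restates (C2) and follows from (C3). It says that $wG(u)\le uG(w)$ for $0\le u\le w\le 1$. Letting $w\uparrow v$ gives

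$$
v\,G(u)\le u\,G(v-)\qquad(0\le u<v\le1). \tag{6}
$$

With $u=tR$ and $v=R$ we get $G(tR)\le tG(R-)$, which also holds if $R=0$. Taking expectations yields (C0).

Now let $p=S_0(T)$. As $S_0$ is continuous, $p$ is uniform under $\vartheta_0$. As $S_0$ is non-increasing,

$$
\{p<S_0(z)\}\subseteq\{T>z\}\subseteq\{p\le S_0(z)\},\qquad\text{so that}\qquad G(S_0(z)-)\le S(z)\le G(S_0(z)). \tag{7}
$$

(C2) $\Rightarrow$ (C4). Let $x<y$, and put $u=S_0(y)\le v=S_0(x)$. If $u<v$, then (6) and (7) give

$$
vS(y)\le vG(u)\le uG(v-)\le uS(x),
$$

which is (3). If $u=v$, then (3) follows from $S(y)\le S(x)$.

(C4) $\Rightarrow$ (C2). For $0<u<v<1$, the events $\{p\le u\}$ and $\{p\le v\}$ have the form $\{T\ge y\}$ and $\{T\ge x\}$ with $x<y$. For these points, (3) reads $vG(u)\le uG(v)$. The case $v=1$ is (2).

(C5) $\Rightarrow$ (C3). For $0\le u<v<w\le1$, the set $A=\{v<S_0\le w\}$ lies to the left of $B=\{u<S_0\le v\}$. Integrating (4) over $(x,y)\in A\times B$ gives

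$$
\big(G(v)-G(u)\big)(w-v)\le\big(G(w)-G(v)\big)(v-u),
$$

which is the convexity of $G$.

(C3) $\Rightarrow$ (C5). By convexity and (2), we have $G(u)=\int_0^u g$ for $0\le u<1$, with a non-decreasing function $g:[0,1)\to[0,\infty)$. In particular, $G$ has no jump below $1$. For $z$ in $J=\{S_0<1\}$, relation (7) and the uniformity of $p$ under $\vartheta_0$ therefore give

$$
S(z)=G(S_0(z))=\mathbb E_{\vartheta_0}\big[g(p)\,\mathbf 1\{T>z\}\big]=\int_z^\infty g(S_0(y))\,f_0(y)\,dy .
$$

So we may take $f=(g\circ S_0)f_0$ on $J$. We may also take $f_0=0$ outside $J$, because $\mathbb P_{\vartheta_0}(p=1)=0$. Let $x<y$. If $x\notin J$, the left-hand side of (4) vanishes. If $x\in J$, then $y\in J$, and (4) follows from $g(S_0(y))\le g(S_0(x))$. ∎

**Theorem 2′.** *Fix $\vartheta\in\Theta$ and random thresholds $R\le_{\rm st}\tilde R$.*

1. *If $G$ is convex on $[0,1]$, and $G(0)=0$ or $R>0$ almost surely, then $p^{rand}(R)\le_{\rm st}p^{rand}(\tilde R)$ under $\vartheta$.*
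2. *If $G$ is concave on $[0,1]$, then $p^{rand}(\tilde R)\le_{\rm st}p^{rand}(R)$ under $\vartheta$.*

*Proof.* Fix $t\in(0,1)$ and let $q(c)=\mathbb P_\vartheta(p^{rand}(c)\le t)$, so that $q(0)=t$. For $c>0$, the inequality $p\le tc$ always forces $p<c$. As in (5), we get

$$
q(c)=t+G(tc)-tG(c-).
$$

In both cases $G$ is continuous on $(0,1)$. Replacing $G(1)$ by $G(1-)$ changes neither this formula nor the convexity or concavity of $G$, so we may write $G(c)$ for $G(c-)$. For $0<c<d\le1$ it follows that

$$
\frac{q(d)-q(c)}{t(d-c)}=\frac{G(td)-G(tc)}{td-tc}-\frac{G(d)-G(c)}{d-c}.
$$

The slope of a chord of a convex function is non-decreasing in each endpoint, and the reverse holds for a concave function. Hence $q$ is non-increasing on $(0,1]$ in case 1 and non-decreasing on $(0,1]$ in case 2.

Since $q(0+)-q(0)=(1-t)G(0)\ge0$, this monotonicity extends to $[0,1]$ in case 2, and also in case 1 if $G(0)=0$. In the remaining situation, $R$ and hence $\tilde R$ are almost surely positive.

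By independence, the cdfs of $p^{rand}(R)$ and $p^{rand}(\tilde R)$ at $t$ are $\mathbb E[q(R)]$ and $\mathbb E[q(\tilde R)]$. Because $R\le_{\rm st}\tilde R$, the first is at least the second in case 1, and at most the second in case 2. The value $t=0$ follows by right-continuity. ∎
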